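# Stochastic growth rates with rare migration among many sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population divided among sites with equal mean log growth rates can gain from an arbitrarily small migration rate $\epsilon$. Steinsaltz and Tuljapurkar showed that the gain in stochastic growth rate has order $1/\log\epsilon^{-1}$. We ask how it depends on the number of sites and on their connections. We assume that the environment is i.i.d. in time, that log migration rates have finite variance, and that the log growth rates have equal means and variance $\sigma^2$ and are uncorrelated, apart from a common term. The gain is then asymptotic to $\sigma^2\Gamma/\log\epsilon^{-1}$ as $\epsilon\downarrow0$, where $\Gamma$ depends only on the migration graph.

For the island model, in which all $d$ sites are connected, we prove that
$$\Gamma=\tfrac12\left(\log d+\log\log\log d\right)+o(1)\qquad(d\to\infty).$$
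The result extends to networks built from a fixed number of equally large habitat types. For every strongly connected directed graph with spectral radius $\lambda\ge e^2$ we show that $\frac12\log(\lambda-1)\le\Gamma\le\frac12(\log\lambda+\log\log\lambda)+3$. The lower bound is sharp up to an additive constant.

## 1. Introduction

### 1.1. Biological motivation

Suppose several sites are equally good on average, but their good years do not coincide. A trickle of migrants keeps each site seeded, and any site that has a run of good years multiplies its share. Migration can therefore raise the long-run growth rate, which it cannot do in a constant environment [Kar82]. Steinsaltz and Tuljapurkar [ST15] proved, for a random-matrix model, that migration at rate $\epsilon$ along the edges of a graph brings a gain of order $1/\log\epsilon^{-1}$.

Their lower bound follows one cycle of the graph, and so does not register how many alternatives a lineage has. The sharper bound of [ST18] also uses one cycle, and for equivalent sites it gives the same constant for every graph. Much finer results are known for two sites, where the problem arises in the theory of disordered chains [DH83, GG22, CGGH25]. On the infinite lattice, the parabolic Anderson model obeys a $1/\log\epsilon^{-1}$ law whose constant is defined by a subadditive limit [CKM01, CMS02]. Studies of fully connected sites have often let the number of sites tend to infinity at a fixed migration rate [BM00, HTM26], a limit in which the singularity disappears.

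Here we ask what a large network is worth when migration is rare. To first order the answer is the same for all graphs: it is half the logarithm of the spectral radius. The next term depends on finer structure. Our main result determines it for the fully connected network, with an error tending to zero, and it turns out to be a triple logarithm.

These results complement the analysis in [ERSS13] of how patch geometry affects growth under rapid dispersal. Their closest mathematical relative is the model of Brunet and Derrida [BD04, CQR13], in which $N$ particles with independent Gumbel jumps advance at speed $\log N+\log\log N+o(1)$. We use their mechanism, but in our model the number of effective competitors is not the number of sites.

### 1.2. The mathematical problem: Migration

Let $\mathcal M$ be a strongly connected directed graph without loops on $d\ge2$ sites. Let $(X_t,A_t)$ be i.i.d. pairs, where $X_t\in\mathbb R^d$ and $A_t$ is a nonnegative matrix with $A_t(j,i)=0$ unless $i\to j$ is an edge. As in [ST15], put
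$$D_t(\epsilon)=e^{\epsilon\Delta}\operatorname{diag}\bigl(e^{X_t^{(i)}}\bigr)+\epsilon A_t,\qquad R_n(\epsilon)=D_n(\epsilon)\cdots D_1(\epsilon),$$
where $\Delta$ is a fixed diagonal matrix. Write $S_n$ for the sum of the entries of $R_n(\epsilon)$. The stochastic growth rate is the almost sure limit $a(\epsilon)=\lim n^{-1}\log S_n$.

We assume throughout:

* **(A1)** The $X_t^{(i)}$ have a common mean $\mu$ and finite variances, and $\operatorname{Var}(X_t^{(i)}-X_t^{(j)})=2\sigma^2>0$ for all $i\ne j$.
* **(A2)** $\mathbb E[(\log A_t(j,i))^2]<\infty$ for every edge $i\to j$.

Thus $a(0)=\mu$. Assumption (A1) covers uncorrelated sites of variance $\sigma^2$, with or without an additional common fluctuation. We write $\lambda$ for the spectral radius of the adjacency matrix of $\mathcal M$.

### 1.3. Variation of the mathematical problem: Habitat types

Let $H$ be an irreducible $q\times q$ matrix of zeros and ones, with Perron root $\lambda_H$. Diagonal ones are allowed, and $H=(1)$ if $q=1$. For $N\ge2$, the graph $H[N]$ has $N$ sites of each of $q$ types. There is an edge from a site of type $a$ to a different site of type $b$ exactly when $H(a,b)=1$.

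This graph has diameter at most $q$ and spectral radius $N\lambda_H+O(1)$. The *island model* is the complete graph $K_d$, which is $H[d]$ for $H=(1)$.

### 1.4. The effect of the penalty $\Delta$

Entrywise comparison shows that $\Delta$ changes $a(\epsilon)$ by at most $\epsilon\max_i|\Delta_i|$. This is negligible on the scale $1/\log\epsilon^{-1}$, so we take $\Delta=0$.

### 1.5. Some standard tools

We use four known results. The first three may be found in [BLM13].

**(T1) Gaussian concentration.** Let $V$ be the almost surely finite supremum of a separable Gaussian family, with arbitrary means and variances at most $T$. Then $\mathbb P\{V-\mathbb EV>x\}$ and $\mathbb P\{\mathbb EV-V>x\}$ are at most $e^{-x^2/2T}$.

**(T2) Slepian's inequality.** Of two centered Gaussian families with equal variances, the one with smaller covariances has the stochastically larger supremum.

**(T3) Self-bounding functions.** Let $F\ge0$ be a function of independent variables, and let $F_v$ be a function of all but the $v$-th. If $0\le F-F_v\le y$ for all $v$ and $\sum_v(F-F_v)\le F$, then $\mathbb P\{F\le\mathbb EF-x\}\le\exp(-x^2/(2y\,\mathbb EF))$.

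**(T4) Last passage and GUE.** Let $\mathsf G_k$ be a $k\times k$ GUE matrix with entries of variance 1. For independent standard Brownian motions $B_i$,
$$\sup_{0=t_0\le\dots\le t_{k}=T}\ \sum_{i=0}^{k-1}\bigl(B_i(t_{i+1})-B_i(t_i)\bigr)$$
has the law of $\sqrt T$ times the top eigenvalue of $\mathsf G_k$ [Bar01, GTW01]. That eigenvalue has mean $(2+o(1))\sqrt k$. For $0\le x<1$, the Harer–Zagier formula [HZ86, HT03] gives
$$\sum_{k\ge0}x^k\,\mathbb E\operatorname{Tr}e^{s\mathsf G_{k+1}}=\frac1{(1-x)^2}\exp\Bigl(\frac{s^2}2\,\frac{1+x}{1-x}\Bigr).$$

### 1.6. Main results

#### 1.6.1. The constant

The following preliminary statement is a finite-graph counterpart of the reduction in [CKM01, CMS02].

**Proposition 1.** *Under (A1) and (A2) there is a finite constant $\Gamma(\mathcal M)$, depending only on the graph, such that*
$$\lim_{\epsilon\downarrow0}(\log\epsilon^{-1})\bigl(a(\epsilon)-a(0)\bigr)=\sigma^2\,\Gamma(\mathcal M).$$

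In this notation the lower bound of [ST18] reads $\Gamma\ge1/\pi$. In all that follows, $\epsilon$ tends to zero before the graph grows.

#### 1.6.2. The island model

**Theorem 2.** *For every fixed $H$ as in section 1.3, as $N\to\infty$,*
$$\Gamma(H[N])=\tfrac12\log(\lambda_HN)+\tfrac12\log\log\log N+o(1).$$

Adding edges can only increase $\Gamma$, so this also identifies the best that $d$ sites can do.

**Corollary 3.** *The maximum of $\Gamma$ over all migration graphs on $d$ sites is*
$$\Gamma(K_d)=\tfrac12\log(d\log\log d)+o(1).$$

Two natural approximations both miss this term. A lineage that moves at regular intervals to the site that will do best in the next interval achieves $\frac12\log d-\frac14\log\log d+O(1)$. The first-moment bound of Theorem 4 below gives $\frac12\log d+\frac12\log\log d+O(1)$.

Heuristically, in the time units of section 3, a successful lineage stays at each site for about $2\log d$, with a spread of order $\sqrt{\log d}$. So about $\sqrt{\log d}$ departure times are in competition, and their weights have tails of order $1/y$. The Brunet–Derrida correction for that many competitors is $\log\log\sqrt{\log d}$.

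#### 1.6.3. Arbitrary graphs

**Theorem 4.** *For every migration graph,*
$$\tfrac12\log_+(\lambda-1)\le\Gamma(\mathcal M)\le\inf_{u>0}\bigl(u+\tfrac12\log\lambda\bigr)\coth u .$$
*For $\lambda\ge e^2$ the upper bound is at most $\frac12(\log\lambda+\log\log\lambda)+3$. In particular $\Gamma\sim\frac12\log\lambda$ as $\lambda\to\infty$, uniformly over all graphs.*

No regularity or symmetry of the graph is needed. The upper bound is a first-moment estimate of the kind familiar from polymers on trees [DS88]. The lower bound is the substantial half, since paths in a general graph may overlap heavily. Section 5 shows that it cannot be raised by more than $1+o(1)$ as $\lambda\to\infty$. In particular, the triple logarithm in Theorem 2 is not determined by the spectral radius.

## 2. Trajectories

Attach independent standard Brownian motions $B_v$ to the sites. A *trajectory* $f$ on $[0,T]$ is a walk $v_0\to\dots\to v_k$ together with times $0=t_0\le t_1\le\dots\le t_{k+1}=T$. Put $K(f)=k$ and
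$$f[B]=\sum_{i=0}^k\bigl(B_{v_i}(t_{i+1})-B_{v_i}(t_i)\bigr),\qquad V_T^\theta=\sup_f\bigl(f[B]-\theta K(f)\bigr).$$
We show below that $\mathbb EV_T^\theta<\infty$ for every $\theta>0$.

Cutting trajectories shows that $\mathbb EV_T^\theta$ is subadditive in $T$. Joining them by instantaneous changes of site shows that $\mathbb EV_T^\theta-\theta\operatorname{diam}\mathcal M$ is superadditive. Define $\Gamma=\lim_T\mathbb EV_T^1/T$. Since $V_T^\theta$ has the law of $\theta V^1_{T/\theta^2}$, we have for all $T,\theta>0$
$$\frac{\mathbb EV_T^\theta-\theta\operatorname{diam}\mathcal M}{T}\le\frac\Gamma\theta\le\frac{\mathbb EV_T^\theta}T,\tag{1}$$
and both sides converge to $\Gamma/\theta$ as $T\to\infty$.

*Proof of Proposition 1.* Divide the $t$-th matrix by $\exp(d^{-1}\sum_iX_t^{(i)}-\eta_t)$, where the $\eta_t$ are independent $\mathcal N(0,\sigma^2/d)$ variables. This lowers $a$ by $\mu$ and preserves (A2). By (A1), we may thus assume that $X_t$ is centered with covariance $\sigma^2I$.

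Fix $T$, and put $L=\log\epsilon^{-1}$ and $n=\lfloor TL^2/\sigma^2\rfloor$. A *discrete trajectory* is a sequence $f=(f_0,\dots,f_n)$ that at each step stays put or follows an edge. Let $K(f)$ count its changes, and set
$$U_n^c=\max_f\Bigl(L^{-1}\sum_{t=1}^nX_t^{(f_t)}-cK(f)\Bigr).$$

We first show that $\mathbb EU_n^c\to\mathbb EV_T^c$ for $c>0$. By Lemma 5 below, $U_n^c$ is at most
$$c+(\text{a martingale of variance at most }T)+\frac1{2cL^2}\sum_{t\le n}|X_t|^2 .$$
It is at least the value of a constant trajectory. Hence the family $U_n^c$ is uniformly integrable.

By Donsker's theorem we may couple the rescaled partial sums to $B$ with uniform error $\delta\to0$. Discretizing trajectories with distinct change times gives $\liminf U_n^c\ge V_T^c$, so $\mathbb EV^c_T<\infty$ by Fatou's lemma. Conversely, $U_n^c\le V_T^{c-2\delta}+2\delta$. The function $c\mapsto V_T^c$ is finite and convex, hence continuous. The convergence follows.

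Now label one site $0$. Super- and submultiplicativity give
$$\mathbb E\log R_n(\epsilon)_{00}\le n\,a(\epsilon)\le\mathbb E\log S_n .$$
Expand the matrix product over discrete trajectories. Let $\alpha_t$ be the maximum of $|\log A_t(j,i)-X_t^{(j)}|$ over edges, and fix $0<\eta<1/4$. The log weight of $f$ differs from $\sum_tX_t^{(f_t)}-LK(f)$ by at most
$$\eta LK(f)+\sum_{t\le n}(\alpha_t-\eta L)_+ .$$
The last sum has mean $o(L)$, because $\mathbb E\alpha_t^2<\infty$.

For small $\epsilon$, the number of trajectories with $k$ changes is at most $d(dn)^k\le d\,2^{-k}e^{\eta Lk}$. Therefore $\mathbb E\log S_n\le L\,\mathbb EU_n^{1-2\eta}+o(L)$.

Any trajectory can be made to start and end at $0$ by altering its first and last $d$ steps. This adds at most $2d$ changes, and $\mathbb E\max_{t\le n}|X_t|=o(L)$. Therefore $\mathbb E\log R_n(\epsilon)_{00}\ge L(\mathbb EU_n^{1+\eta}-3d)-o(L)$.

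Multiply by $L/n$ and let $\epsilon\downarrow0$, then $T\to\infty$, then $\eta\downarrow0$. ∎

The lemma we used is the tracking bound for online gradient descent [Zin03].

**Lemma 5.** *Let $x_1,\dots,x_n\in\mathbb R^d$ and $c>0$. There are probability vectors $p_t$, depending only on $x_1,\dots,x_{t-1}$ and $c$, such that for every sequence of sites $f$,*
$$\sum_tx_t^{(f_t)}-cK(f)\le c+\sum_t\langle p_t,x_t\rangle+\frac1{2c}\sum_t|x_t|^2 .$$

*Proof.* Take $p_1$ uniform, and let $p_{t+1}$ be the Euclidean projection of $p_t+x_t/c$ onto the simplex. For a vertex $u$ of the simplex,
$$\langle x_t,u-p_t\rangle\le\tfrac c2\bigl(|p_t-u|^2-|p_{t+1}-u|^2\bigr)+|x_t|^2/2c .$$
On each of the at most $K(f)+1$ stretches where $f$ is constant, the first term telescopes to at most $c$. ∎

## 3. The island model

In this section $\mathcal M=H[N]$ and $N\to\infty$. Fix $c>0$, and put
$$h=\log N,\qquad\theta=\log(c\lambda_HN\log h),\qquad n=\Bigl\lfloor\frac{\sqrt h}{\log h}\Bigr\rfloor,\qquad w=\sqrt h\,\log h .$$
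Constants $C$ may depend on $H$ and $c$. Note that
$$Ne^{-\theta}=\frac1{c\lambda_H\log h},\qquad 2\log n\sim\log h .\tag{2}$$
We shall prove that $\Gamma\le\theta/2$ for large $N$ if $c>1$, and that $\Gamma\ge\theta/2-o(1)$ if $c<1$. Letting $c\to1$ then proves Theorem 2.

### 3.1. Blocks

Write
$$M_v(s,t)=\exp\bigl(B_v(t)-B_v(s)-(t-s)/2\bigr),$$
and let $M,M'$ denote further independent copies. Then $e^{f[B]-T/2}=\prod_iM_{v_i}(t_i,t_{i+1})$, and $\mathbb EM(0,s)^p=e^{p(p-1)s/2}$. If $\varphi_s$ is the $\mathcal N(0,s)$ density, then
$$\log M(0,s)\ \text{ has density }\ g\mapsto e^{-g}\varphi_s(g-s/2).\tag{3}$$

Let $J=\{j\in\mathbb N:|jn-2h|\le w\}$, so that $|J|\le3(\log h)^2$. Uniformly over choices of $|x_j|\le6n$,
$$\sum_{j\in J}\varphi_{jn}(\theta+x_j-jn/2)=\frac{2+o(1)}n .\tag{4}$$
Indeed, the variances are all $(2+o(1))h$. The mesh $n/2$ and the shifts $\theta-h+x_j$ are $o(\sqrt h)$, while $w/\sqrt h\to\infty$. So $n/2$ times the sum is a Riemann sum for the integral of a Gaussian density.

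Divide time into *blocks* of length $n$, each identified with $[0,n]$ when convenient. For a bounded function $z\ge0$ on a block, define
$$\|z\|=\mathbb E\sup_{0\le t\le n}z(t)M(t,n),$$
where the expectation is over $M$ alone. Suppose $z(t)$ is the weight available to a lineage arriving at a fresh site at time $t$. Then $\|z\|$ is its mean weight at the end of the block, when it arrives at the best moment. This is the norm associated with a Brown–Resnick process [BR77, Fal19].

For an integer $r$ with $n-\lceil\sqrt n\rceil\le r\le n$, put
$$m(t)=M'(0,t)\mathbf 1_{\{t\le r\}},\qquad\nu=\|m\| .$$

**Lemma 6.**

(a) *The functional $\|\cdot\|$ is monotone and homogeneous. It satisfies $\sup z\le\|z\|$, $\ \|z\vee z'\|\le\|z\|+\|z'\|$ and $\|1\|\le Cn$.*

(b) *Suppose the block $I'$ begins $jn$ time units after the block $I$ ends, where $j\ge-1$. For $0\le p\le2$,*
$$\mathbb E\sup_{s\in I,\,t\in I',\,s\le t}M(s,t)^p\le Cn^2\max_{u\ge0,\ jn\le u\le(j+2)n}e^{p(p-1)u/2}.$$

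(c) $\mathbb E\nu=(1+o(1))n$.

(d) *Let $W=\sup_tz(t)M(t,n)$, where $\|z\|\le C$. For large $n$, both $\mathbb E[W;|\log W|>2n]$ and $\mathbb E[\nu;|\log\nu|>2n]$ are at most $e^{-n/2}$.*

(e) *With $Q=\sup_tm(t)M(t,n)$, we have $\mathbb E\bigl[\mathbb E[\sqrt{Q\nu}\mid M]^2\bigr]\le Cn$.*

*Proof.* Split the blocks into unit intervals. The supremum of $M(s,t)$ within a unit interval has finite moments, and increments over disjoint intervals are independent. This gives (b) and the bound on $\|1\|$. The rest of (a) is immediate from $\mathbb EM(t,n)=1$.

Part (c) is the classical evaluation of Pickands' constant $H_1=1$ [Pic69]. Changing measure by $M(0,n)$ gives $\mathbb E\nu=\mathbb E\sup_{t\le r}e^{\sqrt2B(t)-t}$. Write this as $1+\int_0^\infty e^x\,\mathbb P\{\tau_x\le r\}\,dx$, where $\tau_x$ is the time at which $\sqrt2B(t)-t$ reaches $x$. A second change of measure, by the martingale $e^{\sqrt2B(t)-t}$, turns it into
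$$1+\mathbb E\sup_{t\le r}\bigl(\sqrt2B(t)+t\bigr)=r+O(\sqrt r).$$

By (a) and (b), $\mathbb EW^2$ and $\mathbb E\nu^2$ are at most $Cn^4e^n$. This proves (d).

For (e), let $m_i$ and $\xi_i$ be the suprema of $M'(0,t)$ and $M(t,n)$ over $t\in[i,i+1]$. Then $\sqrt Q\le\sum_i\sqrt{m_i\xi_i}$ and $\sqrt\nu\le C\sum_j\sqrt{m_j}$. Since $\mathbb EM(0,s)=1$ and $\mathbb E\sqrt{M(0,s)}=e^{-s/8}$, both $\mathbb E\sqrt{m_im_j}$ and $\mathbb E\sqrt{\xi_i\xi_j}$ are at most $Ce^{-|i-j|/8}$. Hence $\mathbb E[\sqrt{Q\nu}\mid M]\le C\sum_i\sqrt{\xi_i}$, and the square of this has mean at most $Cn$. ∎

### 3.2. Derivation of the upper bound

Let $c>1$ and $\beta=1-(\log h)^{-1/2}$. Take $r=n$ in the definition of $m$. We use fractional moments with coarse graining, a method borrowed from directed polymers [CV06].

Given $z$ on a block $I$, define a function on a block $I'$ by
$$z'(t)=e^{-\theta}\max_{1\le v\le N}\ \sup_{s\in I,\,s\le t}z(s)M_v(s,t),\tag{5}$$
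using $N$ independent Brownian motions.

**Claim 7.** *There are numbers $\gamma_j$, $j\ge-1$, with $\sum_j\gamma_j\le(1+o(1))/(c\lambda_H)$ and the following property. If $z$ is deterministic and $I'$ begins $jn$ time units after $I$ ends, then $\mathbb E\|z'\|^\beta\le\gamma_j\|z\|^\beta$.*

We prove the claim in section 3.4. Let $T$ be a multiple of $n$. The *pattern* of a trajectory with $k$ changes consists of the types of $v_0,\dots,v_k$ and the blocks containing $t_0,\dots,t_{k+1}$. For a pattern $\pi$, let $Z_\pi$ be the supremum of $e^{f[B]-T/2-\theta(k+1)}$ over its trajectories.

Give each of the $k+1$ stages its own independent set of $N$ Brownian motions. This preserves the variance $T$ of every $f[B]$ and can only decrease covariances. By (T2), it increases $Z_\pi$ stochastically.

In the new model, start with $z_0=\mathbf 1_{\{0\}}$, which has norm 1, and apply (5) successively along the blocks of $\pi$. Then $Z_\pi\le z_{k+1}(T)\le\|z_{k+1}\|$. The stages are independent, so $\mathbb EZ_\pi^\beta$ is at most the product of the corresponding $\gamma_j$.

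There are at most $C\lambda_H^k$ sequences of types. Hence, for large $N$,
$$\mathbb E\,e^{\beta(V_T^\theta-T/2-\theta)}\le\sum_\pi\mathbb EZ_\pi^\beta\le C\sum_{k\ge0}\lambda_H^k\Bigl(\sum_j\gamma_j\Bigr)^{k+1}<\infty .$$
The bound does not depend on $T$. Jensen's inequality and (1) give $\Gamma\le\theta/2$.

### 3.3. Derivation of the lower bound

Let $c<1$, and take $r=n-\lceil\sqrt n\rceil$. Let $\rho$ be the positive probability vector with $\sum_a\rho_aH(a,b)=\lambda_H\rho_b$. Define
$$P_v(t)=e^{\theta q+3h}\sup_f\,e^{f[B]-t/2-\theta K(f)},$$
where the supremum is over trajectories on $[0,t]$ ending at $v$. Then
$$P_v(t)\ge P_v(s)M_v(s,t)\quad(s\le t),\qquad P_v(t)\ge e^{-\theta}P_u(t)\quad(u\to v).\tag{6}$$

The idea is to maintain a steady supply of promising sites. Each is left alone for a time of about $2h$, after which the most successful ones seed new sites.

A *cohort* of type $a$, formed at time $kn$, is a set of sites of type $a$ carrying weights $W_v\in[h^2,e^{2n}]$ whose sum lies in $[N\rho_a,\,N\rho_a+e^{2n}]$. It has at most $2N/h^2$ members. Call it *valid* if $P_v(kn)\ge e^{-\theta}W_v$ for each member.

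Put $k_0=\lfloor3h/n\rfloor$. The members of a cohort are *occupied* during the $k_0$ blocks following its formation. Other sites are *free*. We form one cohort of each type at the end of each block, so at least $N(1-6/h)$ sites of each type are always free.

**Initial cohorts.** For $1\le k\le k_0$, choose disjoint deterministic cohorts with all weights equal to $h^2$. Fix a site $o$. As the diameter is at most $q$, we have $P_v(t)\ge e^{3h}M_o(0,t)$ for all $v$. With probability tending to 1 this exceeds 1 for all $t\le3h$, and then all the initial cohorts are valid.

**Later cohorts.** Let $k>k_0$, and fix a type $b$. Consider all members $u$ of cohorts formed at times $(k-1-j)n$, $j\in J$, whose types $a$ satisfy $H(a,b)=1$. These are distinct sites, all occupied during block $k$. For such a member put
$$U_u=e^{-\theta}W_u\,M_u\bigl((k-1-j)n,(k-1)n\bigr),\qquad m_u(t)=M_u\bigl((k-1)n,(k-1)n+t\bigr)\mathbf 1_{\{t\le r\}} .$$
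Let $\nu_u=\|m_u\|$ and $\zeta_u=U_u\nu_u$. *Retain* $u$ if
$$y_0\le\zeta_u\le y_1\quad\text{and}\quad|\log\nu_u|\le2n,\qquad\text{where }y_0=\frac1{n\log h},\quad y_1=\frac1{(\log h)^2}.$$
Let $z$ be the pointwise maximum of $U_um_u$ over the retained $u$.

If $\|z\|<\rho_b/\sqrt c$, the construction fails. Otherwise scale $z$ down so that $\|z\|=\rho_b/\sqrt c$. For each free site $v$ of type $b$ put
$$W_v=\sup_tz(t)\,M_v\bigl((k-1)n+t,\,kn\bigr).$$
In a fixed order, collect free sites with $W_v\in[h^2,e^{2n}]$ until their total weight first reaches $N\rho_b$. They form the new cohort. If the total is never reached, the construction fails. By (6), the new cohort is valid whenever the earlier ones are.

**Independence.** The Brownian increments form an independent array indexed by pairs (site, block). The construction inspects entries of this array, choosing which to inspect on the basis of those already seen. Uninspected entries therefore remain independent, with their original laws. This has two consequences.

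First, the entries of the free sites in block $k$ are uninspected when $z$ is determined.

Second, the cohorts used in block $k$ were formed within time $2w$ of one another. A member's entries after its cohort is formed are not inspected until the cohort has age at least $2h-w>2w$. So if we condition on everything inspected up to the formation of the last of these cohorts, their members and weights are fixed, and all the $U_u$ and $m_u$ are independent.

**Claim 8.** *Under this conditioning, $\mathbb P\{\|z\|<\rho_b/\sqrt c\}\le e^{-c'(\log h)^2}$ for large $N$, where $c'>0$ depends only on $H$ and $c$.*

We prove this in section 3.5. It remains to bound the second kind of failure. Given the rescaled $z$, the $W_v$ are i.i.d. with mean $\rho_b/\sqrt c>\rho_b$. Since $z$ vanishes after time $r$,
$$\mathbb E[W_v;W_v<h^2]\le h\,\mathbb E\sqrt{W_v}\le Ch\,e^{-(n-r)/8}=o(1).$$
Also $\mathbb E[W_v;W_v>e^{2n}]=o(1)$ by Lemma 6(d). By Chebyshev's inequality, the total weight fails to reach $N\rho_b$ with probability at most $Ce^{4n}/N=e^{-h(1-o(1))}$.

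A union bound shows that, with probability tending to 1, the construction produces valid cohorts for $\lceil h^4\rceil$ blocks. On that event, $\max_vP_v(T)\ge e^{-\theta}$ at $T=\lceil h^4\rceil n$, so $V_T^\theta\ge T/2-Ch$. By (T1), $\mathbb EV_T^\theta\ge T/2-Ch-2\sqrt T$. Now (1) gives
$$\Gamma/\theta\ge\tfrac12-Ch^{-2}.$$
Since $\theta\sim h$, we obtain $\Gamma\ge\theta/2-o(1)$.

### 3.4. Proof of Claim 7

By homogeneity we may assume $\|z\|=1$.

**Case 1: $j\in J$.** The $v$-th term in (5) is $e^{-\theta}W_ve^{G_v}m_v(t)$. The three factors are independent, and come from $I$, from the gap between the blocks, and from $I'$. Here $\mathbb EW_v=1$, and $G_v$ has the density (3) with $s=jn$. The norm of this term is $\zeta_v=e^{-\theta}W_ve^{G_v}\nu_v$.

Dropping the subscript, (3) gives for $y>0$
$$\mathbb P\{\zeta>y\}=\frac{e^{-\theta}}y\,\mathbb E\Bigl[W\nu\int_0^\infty e^{-x}\varphi_{jn}\Bigl(\theta+x+\log\frac y{W\nu}-\frac{jn}2\Bigr)dx\Bigr].$$
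By Lemma 6(d), restricting to $x\le n$ and $|\log W|,|\log\nu|\le2n$ changes the expectation by less than $1/h$. Hence
$$N\,\mathbb P\{\zeta>y\}\le\kappa_j/y\qquad\text{for }e^{-n}\le y\le e^n,$$
where
$$\kappa_j=Ne^{-\theta}\Bigl(\frac1h+\mathbb E\nu\sup_{|x|\le6n}\varphi_{jn}(\theta+x-jn/2)\Bigr)\in[h^{-2},1].$$
For all $y$, Markov's inequality gives $N\,\mathbb P\{\zeta>y\}\le2n/y$. By (2), (4) and Lemma 6(c),
$$\sum_{j\in J}\kappa_j=\frac{2+o(1)}{c\lambda_H\log h}.\tag{7}$$

Write $\kappa=\kappa_j$. By Lemma 6(a), the terms with $\zeta_v\le\kappa/n$ are all bounded by the constant function $\kappa/n$, whose norm is at most $C\kappa$. So together they contribute at most $C\kappa$, however many there are:
$$\|z'\|\le C\kappa+\sum_v\zeta_v\mathbf 1_{\{\kappa/n<\zeta_v\le\kappa\}}+\sum_v\zeta_v\mathbf 1_{\{\zeta_v>\kappa\}} .$$
Integrating the tail bounds, the first sum has mean at most $\kappa(1+\log n)$, and
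$$\mathbb E\sum_v\zeta_v^\beta\mathbf 1_{\{\zeta_v>\kappa\}}\le\kappa^\beta\Bigl(1+\frac1{1-\beta}\Bigr)+\frac{2n\,e^{-(1-\beta)n}}{1-\beta}=o(\kappa^\beta\log n).$$
Subadditivity and concavity of $x^\beta$ show that we may take $\gamma_j=(1+o(1))\kappa_j^\beta\log n$, uniformly in $j\in J$.

By Hölder's inequality,
$$\sum_{j\in J}\kappa_j^\beta\le\Bigl(\frac{|J|}{\sum_J\kappa_j}\Bigr)^{1-\beta}\sum_{j\in J}\kappa_j .$$
The prefactor is at most $(C\log^3h)^{1-\beta}$, which tends to 1. With (2) and (7), we obtain $\sum_{j\in J}\gamma_j\le(1+o(1))/(c\lambda_H)$.

**Case 2: $j\notin J$.** Since $\sup z\le1$ and $e^{-\theta}\le1/N$, we have $\|z'\|\le Cn\Xi$, where $\Xi=N^{-1}\max_v\sup_{s,t}M_v(s,t)$. Lemma 6(b) gives, with $u$ ranging as in that lemma,
$$\mathbb E\,\Xi^p\le Cn^2\max_u\exp\bigl((p-1)(pu/2-h)\bigr).$$

Put $\delta=w/4h$, which is less than $1-\beta$ for large $N$.

* If $jn<2h-w$, take $p=1+\delta$. Then $pu/2-h\le-w/5$.
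* If $jn>2h+w$, take $p=1-\delta$. Then $pu/2-h\ge w/5+(u-2h-w)/4$.

In both cases
$$\mathbb E\,\Xi^p\le Cn^2\exp\Bigl(-\frac{(\log h)^2}{20}-\frac\delta4(jn-2h-w)_+\Bigr).$$
Now $\mathbb E\,\Xi^\beta\le(\mathbb E\,\Xi^p)^{\beta/p}$, with $\frac12\le\beta/p\le1$. The resulting $\gamma_j$ therefore sum to at most $h^Ce^{-(\log h)^2/40}=o(1)$. ∎

### 3.5. Proof of Claim 8

By (3), the density of $U_u$ at $x$ is
$$e^{-\theta}W_u\,x^{-2}\,\varphi_{jn}\bigl(\theta+\log(x/W_u)-jn/2\bigr).$$
Sum this over all the members $u$, using (2), (4) and the eigenvector equation for $\rho$. Uniformly for $|\log x|\le3n$, the total density is
$$(1+o(1))\frac\kappa{x^2},\qquad\text{where }\kappa=\frac2n\,Ne^{-\theta}\lambda_H\rho_b=\frac{2\rho_b}{c\,n\log h}.\tag{8}$$
Every retained $u$ has $|\log U_u|\le3n$. Since $m_u$ is independent of $U_u$, Lemma 6(c,d) gives
$$\mathbb E\sum_{u\text{ retained}}\zeta_u=(1+o(1))\,\kappa n\log\frac{y_1}{y_0}=(1+o(1))\frac{\rho_b}c.\tag{9}$$

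Next we show that the norm of the maximum is nearly the sum of the norms. Let $M$ be the auxiliary process in the definition of the norm. Put $Y_u=U_u\sup_tm_u(t)M(t,n)$ if $u$ is retained, and $Y_u=0$ otherwise. Then $\mathbb E\|z\|=\mathbb E\max_uY_u$, and $\mathbb E\sum_uY_u$ is the quantity in (9). For any nonnegative numbers,
$$0\le\sum_uY_u-\max_uY_u\le\sum_{u<u'}\min(Y_u,Y_{u'})\le\sum_{u<u'}\sqrt{Y_uY_{u'}} .$$

Given $M$, the $Y_u$ are independent. By (8),
$$\sum_u\mathbb E\bigl[\sqrt{Y_u}\bigm|M\bigr]\le2\kappa\,\mathbb E\Bigl[\int_{y_0/\nu}^\infty\sqrt{xQ}\,\frac{dx}{x^2}\Bigm|M\Bigr]=\frac{4\kappa}{\sqrt{y_0}}\,\mathbb E\bigl[\sqrt{Q\nu}\bigm|M\bigr].$$
By Lemma 6(e), the sum over pairs has mean at most $C\kappa^2n/y_0\le C/\log h$. Thus $\mathbb E\|z\|=(1+o(1))\rho_b/c$.

Finally, $F=\|z\|$ is a function of the independent pairs $(U_u,m_u)$. Let $F_u$ be its value with $u$ deleted. Then $0\le F-F_u\le y_1$. For each realization of $M$, only the deletion of a maximizer can change $\max_uY_u$, so $\sum_u(F-F_u)\le F$. Since $1/c>1/\sqrt c$ and $y_1=(\log h)^{-2}$, the claim follows from (T3). ∎

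This completes the proof of Theorem 2.

## 4. Arbitrary graphs

### 4.1. Proof of the lower bound

Clearly $\Gamma\ge0$, so we may assume $\lambda>2$. Fix $0<\theta<\log(\lambda-1)$. Let $x_v(t)$ be the supremum of $f[B]-\theta K(f)$ over trajectories on $[0,t]$ ending at $v$.

On a bounded time interval the number of changes in a nearly optimal trajectory is bounded, so $x$ is continuous. Each $x_v-B_v$ is nondecreasing, and $x(t)$ stays in
$$\mathcal P=\{x:\ x_j\ge x_i-\theta\text{ whenever }i\to j\}.$$
We construct a function that is increasing on $\mathcal P$ and has Laplacian at least 1.

Let $r>0$ be the Perron vector, with $\sum_{j:\,i\to j}r_j=\lambda r_i$. Put $z_j=r_je^{x_j}$, and let $z_*$ be the second largest of the $z_j$. Define
$$F(x)=\log z_*+\int_0^{1/z_*}\Bigl(1-\prod_j(1-z_js)\Bigr)\frac{ds}s .$$
Then $F(x+y\mathbf 1)=F(x)+y$, so $\sum_i\partial_iF=1$.

The product vanishes at $s=1/z_*$, so the terms arising from differentiating $z_*$ cancel. Thus
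$$\partial_iF=z_i\int_0^{1/z_*}\prod_{j\ne i}(1-z_js)\,ds .\tag{10}$$
This expression is locally Lipschitz, including at ties.

Away from ties, $\partial_i^2F=\partial_iF$ unless $z_i=z_*$. In that case
$$\partial_i^2F=\partial_iF-\prod_{j\ne i}(1-z_j/z_*)\ge\partial_iF,$$
because exactly one factor in the product is negative. Hence $\sum_i\partial_i^2F\ge1$ in the sense of distributions.

To check monotonicity, let $z_v$ be the largest coordinate. By (10), $\partial_vF\ge0$. For $i\ne v$ put
$$g(s)=\prod_{j\ne v,i}(1-z_js),\qquad R=\sum_{j\ne v,i}z_j .$$
On $[0,1/z_*]$ we have $g\ge0$ and $-g'\ge Rg$. Integration by parts gives $\int g\ge R\int sg$ over this interval. Therefore
$$\partial_iF=z_i\int_0^{1/z_*}(1-z_vs)g(s)\,ds\ge0\qquad\text{whenever }R\ge z_v.\tag{11}$$

We claim that on $\mathcal P$, for any two distinct sites $v$ and $i$,
$$\sum_{j\ne v,i}z_j\ge e^{-\theta}(\lambda-1)z_v .\tag{12}$$
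If $i$ is not an out-neighbor of $v$, or if $r_i\le r_v$, the out-neighbors of $v$ other than $i$ already give this bound.

Otherwise, those out-neighbors contribute at least $e^{x_v-\theta}(\lambda r_v-r_i)$. The out-neighbors of $i$ that are neither $v$ nor out-neighbors of $v$ have total $r$-weight at least
$$\lambda r_i-(\lambda r_v-r_i)-r_v=(\lambda+1)(r_i-r_v).$$
They contribute at least $e^{x_v-2\theta}(\lambda+1)(r_i-r_v)\ge e^{x_v-\theta}(r_i-r_v)$. Adding the two contributions proves (12).

Since $e^{-\theta}(\lambda-1)>1$, the condition in (11) holds on a uniform neighborhood of $\mathcal P$. Convolving $F$ with a narrow smooth kernel gives a smooth function $\tilde F$ with Laplacian at least 1. Its gradient on $\mathcal P$ is a probability vector. Itô's formula now yields
$$\mathbb E\tilde F(x(T))\ge\tilde F(0)+T/2 .$$

Modulo translations by $\mathbf 1$, the set $\mathcal P$ is compact. So $\tilde F(x(T))$ differs from $\max_vx_v(T)=V_T^\theta$ by a bounded amount. By (1), $\Gamma\ge\theta/2$. Let $\theta\uparrow\log(\lambda-1)$. ∎

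### 4.2. Proof of the upper bound

There are at most $C\lambda^k$ walks with $k$ steps, where $C$ depends on the graph. By (T2) and (T4), the supremum of $f[B]$ along any one of them is stochastically dominated by $\sqrt T$ times the top eigenvalue of $\mathsf G_{k+1}$.

Take $p=\log\lambda+2u$ and $x=\lambda e^{-p}=e^{-2u}$. Then (T4) gives
$$\mathbb Ee^{pV_T^1}\le C\sum_{k\ge0}x^k\,\mathbb E\operatorname{Tr}e^{p\sqrt T\,\mathsf G_{k+1}}=\frac C{(1-x)^2}\exp\Bigl(\frac{p^2T}2\coth u\Bigr).$$
Jensen's inequality yields $\Gamma\le\frac p2\coth u$, as required.

For $\ell=\log\lambda\ge2$, the choice $2u=\log\ell$ gives
$$\Gamma\le\frac{\ell+\log\ell}2+\frac{\ell+\log\ell}{\ell-1}\le\frac{\ell+\log\ell}2+3 .\qquad∎$$

## 5. An example with a bottleneck

Fix an integer $b\ge1$. Take a directed cycle of length $\ell$, and replace one of its sites by $b^\ell$ parallel sites. The resulting graph $\mathcal M_\ell$ has spectral radius $b$.

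**Proposition 9.** $\displaystyle\limsup_{\ell\to\infty}\Gamma(\mathcal M_\ell)\le\tfrac12\log b+1$.

*Proof.* Take $T=\tau\ell$ with $\tau$ fixed. Consider a time interval of length $s$. By (T4), the best gain along any part of the chain of ordinary sites has mean at most $(2+o(1))\sqrt{\ell s}$. The best gain at one of the parallel sites has mean at most $\sqrt{2s\ell\log b}$.

Apply (T1) and a union bound to all intervals with integer endpoints in $[0,T+1]$. With probability tending to 1, every $B_v$ also oscillates by $O(\sqrt\ell)$ on every unit interval there. Hence, with probability tending to 1, the gains exceed $2\sqrt{\ell s}$ and $\sqrt{2s\ell\log b}$ respectively by only $o(\ell)$, simultaneously for all subintervals of $[0,T]$.

Put $y=K(f)+2\ell$. The trajectory $f$ has at most $y/\ell$ stretches of each kind. By the Cauchy–Schwarz inequality,
$$f[B]-K(f)\le\sqrt{(4+2\log b)\,yT}-(1-o(1))y+2\ell\le\bigl(1+\tfrac12\log b+o(1)\bigr)T+2\ell .$$
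By (T1), the same bound holds for $\mathbb EV_T^1$. Apply (1), and let $\ell\to\infty$ and then $\tau\to\infty$. ∎

Thus the excess $\Gamma-\frac12\log\lambda$ can stay bounded as $\lambda\to\infty$, although it diverges for the island model.
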